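\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mdl}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Wr}{W^{\mathrm{rev}}}

\title{The spectral edge of sparse random matrices,\\ up to exponentially few coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a sparse random matrix must be discarded before its spectral norm behaves like that of a dense one. For every symmetric matrix with independent centered entries bounded by $R$ and row variances at most $\sigma^2$, we show that deleting an $O_\eps(e^{-c(\eps)\sigma^2/R^2})$ fraction of the coordinates brings the norm down to $(2+\eps)\sigma$. Nothing is assumed about the dimension or the pattern of variances. The constant $2$ and the order $\sigma^2/R^2$ of the exponent are optimal. More generally, after such a deletion the top eigenvalue is at most $\eps\sigma$ above the largest root of the expected characteristic polynomial.

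For sparse Erd\H{o}s--R\'enyi graphs and block models we then find the exact exponent, for every target norm above the bulk edge. We also obtain exponential error rates of semidefinite programming for the Censored Block Model on an arbitrary expander. The proof exposes the entries in an adaptive order and follows the roots of the conditional expected characteristic polynomial.
\end{abstract}

\section{Introduction}

Let $A$ be the adjacency matrix of a random graph on $n$ nodes with independent edges and expected degrees about $d$, and let $W=A-\E A$. Guarantees for spectral methods and semidefinite programs (SDPs) rest on bounds for $W$. When $d\gg\log n$, one has $\op{W}\le(2+o(1))\sqrt d$ with high probability. When $d$ is bounded, $\op W$ typically diverges.

Gu\'edon and Vershynin \cite{GV} got around this difficulty with Grothendieck's inequality, which gives $\ip{W,Y}\lesssim n\sqrt d$ for all $Y$ in the set
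\[
\mathcal Y:=\{Y\succeq0:\ Y_{ii}\le1\text{ for all }i\}.
\]
Fei and Chen \cite{FC} showed that in sparse block models $W$ is the sum of a matrix of norm $O(\sqrt d)$ and a matrix of exponentially small entrywise $\ell_1$ norm. Consequently
\begin{equation}\label{eq:FC}
\ip{W,Y}\le C\sqrt d\,\Tr Y+Cnd\,e^{-cd}\qquad\text{for all }Y\in\mathcal Y .
\end{equation}
This is one of the two steps by which they improve the error rate of SDP from polynomial to exponential. It raises three questions. What is the true constant in front of $\sqrt d$? How much of the graph must be discarded? Is the phenomenon special to graphs whose edge probabilities are all $O(d/n)$?

We answer all three. For \emph{any} symmetric $W$ with independent centered entries, $|W_{ij}|\le R$ and $\sum_j\E W_{ij}^2\le\sigma^2$, we prove that
\begin{equation}\label{eq:intro}
\E\max_{Y\in\mathcal Y}\Big\{\ip{W,Y}-(2+\eps)\sigma\Tr Y\Big\}\le C\sigma n\exp\Big(-c\,\eps^{12}\frac{\sigma^2}{R^2}\Big)
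\end{equation}
(Theorem~\ref{thm:main}). By duality, the norm of $W$ drops to $(2+\eps)\sigma$ once exponentially few coordinates are deleted (Corollary~\ref{cor:delete}). If $\sigma\gg R\sqrt{\log n}$, then nothing needs deleting, and we recover the leading term of the inequality of Bandeira and van Handel \cite{BvH}. Thus \eqref{eq:intro} extends their inequality to every sparsity level.

For block models of large constant degree we determine the cost of deletion exactly (Theorem~\ref{thm:exact}). Write the target norm as $\theta\sqrt d$ with $\theta=\alpha/\sqrt{\alpha-1}$ and $\alpha>2$. The least number of nodes that must be removed is
\[
n\exp\big[-(\alpha\log\alpha-\alpha+1+o_d(1))\,d\big].
\]
Since \eqref{eq:intro} ignores the geometry of the graph, it also gives exponential error rates for SDP when the observed pairs form an arbitrary fixed expander (Theorem~\ref{thm:censor}).

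\subsection{Technical highlights}

A trace moment of bounded order cannot see a single eigenvalue with a delocalized eigenvector, and deleting a few coordinates does not remove such an eigenvalue. We therefore work with the expected characteristic polynomial of the matrix, conditioned on the entries seen so far. Its roots are real, and we keep all of them to the left of a fixed barrier.

The analysis has two ingredients. The first is a potential that has a logarithmic singularity at the barrier and decays exponentially away from it. The singularity excludes delocalized outliers, and the decay makes the number of abandoned rows exponentially small. The second is an adaptive order of exposure. We show that a row with enough unrevealed variance always has an entry that can be revealed almost for free (Proposition~\ref{prop:expose}). The entries that are never selected are still independent and have small row variances, so a bound that loses a constant factor suffices for them (Proposition~\ref{prop:crude}).

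\subsection{Related work}

Removing nodes of high degree to obtain a norm of order $\sqrt d$ goes back to Feige and Ofek \cite{FO}; see also \cite{CRV,LLV}. These results have unspecified constants and take $d=n\max_{ij}\E A_{ij}$. Le, Levina and Vershynin \cite{LLV} and Rebrova and Vershynin \cite{RV} find good submatrices by Grothendieck--Pietsch factorization, which is the duality we use. The exponential bound on the discarded mass is from \cite{FC}, and later work on the error exponents of SDP includes \cite{FC2,GFL}. Other recent uses of pruning appear in \cite{BK,MWW}.

Sharp norm bounds for general variance patterns are proved in \cite{BvH,LvHY,BBK}, and through free probability in \cite{BBvH,BrvH}. For Erd\H{o}s--R\'enyi graphs with $d\asymp\log n$, Alt, Ducatez and Knowles \cite{ADK} and Tikhomirov and Youssef \cite{TY} found that a node of degree $\alpha d$ creates the eigenvalue $\alpha\sqrt{d/(\alpha-1)}$.

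Expected characteristic polynomials were brought to eigenvalue problems by Marcus, Spielman and Srivastava \cite{MSS}, building on Heilmann and Lieb \cite{HL} and on the theory of stable polynomials \cite{BB}. Lemma~\ref{lem:poly} belongs to that theory. Barrier potentials come from \cite{BSS}, and were applied to random updates in \cite{SV}.

\subsection{Notations}

We write $\op{M}$, $\|M\|_F$ and $\|M\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms of a matrix, and $M_U$ for its principal submatrix on $U$. For functions on $[0,\infty)$, $\|f\|_p$ is the $L^p$ norm, $(f*g)(u)=\int_0^uf(b)g(u-b)\,db$, and $f^{*k}$ is the $k$-fold convolution. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Problem setup}

\subsection{Random matrix models}

\begin{mdl}[Independent entries]\label{mdl:gen}
The matrix $X\in\R^{n\times n}$ is symmetric, with a deterministic diagonal and independent entries above it. With $B:=\E X$, $W:=X-B$ and $s_{ij}:=\E W_{ij}^2$, we have
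\[
\op B\le\sigma,\qquad\max_i\sum_js_{ij}\le\sigma^2,\qquad\max_{i,j}|W_{ij}|\le R .
\]
\end{mdl}

Allowing a random diagonal would move the eigenvalues by at most $R$. The polynomial $\E\det(\lambda I-X)$ has only real roots (Lemma~\ref{lem:poly}), and we call the largest one $\lambda_*$. The same lemma gives
\begin{equation}\label{eq:root}
\lambda_*\le\inf_{z\in(0,\infty)^n}\lambda_{\max}\Big(B+\diag\Big(z_i^{-1}+\sum_js_{ij}z_j\Big)\Big)\le\lambda_{\max}(B)+2\sigma .
\end{equation}

\begin{mdl}[Sparse block model]\label{mdl:sbm}
The graph has independent edges with $\E A_{ij}\le d^2/n$, and all expected degrees are $d+o(1)$, uniformly over the nodes. Here $d$ is fixed and $n\to\infty$.
\end{mdl}

Model~\ref{mdl:sbm} includes $G(n,d/n)$ and the Stochastic Block Model of \cite{FC} with fewer than $d$ clusters.

\subsection{The excess above a level}

For a symmetric matrix $X$ and $t\in\R$, define
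\begin{equation}\label{eq:excess}
\Delta_t(X):=\max_{Y\in\mathcal Y}\ip{X-tI,Y}=\min\{\Tr D:\ D\succeq0\text{ diagonal},\ X\preceq tI+D\}.
\end{equation}
The two expressions agree by SDP duality. The function $\Delta_t$ is convex and nonnegative, it vanishes when $X\preceq tI$, and
\begin{equation}\label{eq:subadd}
\Delta_{t+t'}(X+X')\le\Delta_t(X)+\Delta_{t'}(X').
\end{equation}

\section{Main results}

\subsection{Matrices with independent entries}

\begin{thm}[Exponentially small excess]\label{thm:main}
Under Model~\ref{mdl:gen}, for every $\eps\in(0,1]$,
\[
\E\,\Delta_{\lambda_*+\eps\sigma}(X)\le C\sigma n\exp\Big(-c\,\eps^{12}\frac{\sigma^2}{R^2}\Big).
\]
\end{thm}

We prove this in Section~\ref{sec:proofmain}. Together with \eqref{eq:root} it gives \eqref{eq:intro}.

\begin{cor}[Deleting coordinates]\label{cor:delete}
Under Model~\ref{mdl:gen}, for every $\eps\in(0,1]$ there is a set $S\subseteq[n]$, obtained from $W$ by solving two SDPs, such that
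\[
\op{W_{S^c}}\le(2+\eps)\sigma\qquad\text{and}\qquad\E|S|\le N_\eps:=\frac{Cn}{\eps}\exp\Big(-c\,\eps^{12}\frac{\sigma^2}{R^2}\Big).
\]
Moreover, for every $t>0$, $|S|\le N_\eps+Ct\sqrt n/\eps$ with probability at least $1-t^{-2}$.
\end{cor}

\begin{proof}
Let $D^\pm$ attain the minimum in \eqref{eq:excess} for $\pm W$ at level $(2+\eps/2)\sigma$. Put $S=\{i:D^+_{ii}+D^-_{ii}>\eps\sigma/2\}$. The norm bound follows, and $|S|\le2\Tr(D^++D^-)/(\eps\sigma)$. Theorem~\ref{thm:main} bounds the mean of $\Tr D^\pm$. Matrices in $\mathcal Y$ have entries in $[-1,1]$, so $\Tr D^\pm$ is $2$-Lipschitz in each $W_{ij}$. Its variance is therefore at most $2n\sigma^2$ by the Efron--Stein inequality, and Chebyshev's inequality gives the last claim.
\end{proof}

\subsubsection{Consequences and optimality}

\begin{itemize}
\item \textbf{Inhomogeneous graphs.} Take any graph with independent edges and maximum expected degree $d$. Then $\op{A-\E A}\le(2+\eps)\sqrt d$ after deleting $O_\eps(ne^{-c(\eps)d})$ nodes on average. Individual edge probabilities are unrestricted.
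\item \textbf{Random signings.} The same bound holds for a uniformly random signing of any graph of maximum degree $d$. Some deletion is necessary, as a union of many disjoint cliques shows.
\item \textbf{SDP values.} We have $\E\max_{Y\in\mathcal Y}\ip{W,Y}\le(2+o(1))\sigma n$ as $\sigma/R\to\infty$, uniformly in $n$ and in the variance pattern.
\end{itemize}

The constant $2$ cannot be lowered. For $G(n,d/n)$ with $d$ large, the semicircle law and Cauchy interlacing show that any norm $\theta\sqrt d$ with $\theta<2$ requires deleting a fraction $c(\theta)>0$ of the nodes. The order $\sigma^2/R^2$ of the exponent is optimal by Theorem~\ref{thm:exact} below. We have not optimized the power of $\eps$. For non-diagonal $B$ the bound \eqref{eq:root} can be loose, and we do not compare $\lambda_*$ with the free-probability edge of \cite{BBvH}.

\subsubsection{Comparison with existing results}

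For graphs with comparable expected degrees, the bounds in \cite{BvH,LvHY,BBK,BBvH,BrvH} become sharp only when $d\gg\log n$. At bounded degree, the constant $2$ is known for the SDP value of Erd\H{o}s--R\'enyi graphs \cite{MS,FM}. Those proofs use a comparison with the Gaussian orthogonal ensemble or the non-backtracking spectrum \cite{BLM}, and so rely on the mean-field structure. For random signings, the sharp constant was obtained in \cite{MOP} when every ball of radius $\gg(\log\log n)^2$ contains at most one cycle. Corollary~\ref{cor:delete} needs no such hypothesis.

The method of \cite{MSS} shows that \emph{some} outcome has top eigenvalue at most $\lambda_*$. Theorem~\ref{thm:main} says that, up to $\eps\sigma$ and exponentially few coordinates, a \emph{typical} outcome does.

\subsection{The exact exponent in block models}

Let $W=A-\E A$, and define
\[
\mathcal N_\theta:=\min\{|S|:\op{W_{S^c}}\le\theta\sqrt d\},\qquad
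\mathcal E_\theta:=\min\{\|E\|_1:\op{W-E}\le\theta\sqrt d\}.
\]
The second quantity is the optimal residual in the decomposition of \cite{FC}. Put $I(\alpha):=\alpha\log\alpha-\alpha+1$.

\begin{thm}[Exact exponent]\label{thm:exact}
Fix $\alpha>1$ and $\delta>0$. Under Model~\ref{mdl:sbm} with $d\ge d_0(\alpha,\delta)$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $\alpha>2$ and $\theta=\alpha/\sqrt{\alpha-1}$, then both $\mathcal N_\theta$ and $\mathcal E_\theta$ lie between $ne^{-(I(\alpha)+\delta)d}$ and $ne^{-(I(\alpha)-\delta)d}$.
\item[(b)] If $V$ is the set of nodes of degree at most $\alpha d$, then $\big|\op{W_V}-2\sqrt{\alpha d}\big|\le\delta\sqrt d$.
\end{enumerate}
\end{thm}

We prove this in Section~\ref{sec:proofexact}. Part (a) covers every $\theta>2$, and it shows that the exponent jumps from $0$ to $\log4-1$ at $\theta=2$. Part (b) identifies the constant in the trimming theorem of \cite{FO}. It also shows that trimming by degree alone is suboptimal, since $2\sqrt\alpha>\alpha/\sqrt{\alpha-1}$ for $\alpha>2$. The rule that attains (a) also removes the nodes that have many neighbors of atypically high degree.

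\subsection{Censored block model}

Let $\mathcal H$ be a fixed $d$-regular graph whose Laplacian has second smallest eigenvalue at least $\gamma d$. Let $x^*\in\{\pm1\}^n$ and $Y^*=x^*x^{*\top}$. Independently on each edge of $\mathcal H$, we observe $Z_{ij}=Y^*_{ij}$ with probability $(1+\mu)/2$ and $Z_{ij}=-Y^*_{ij}$ otherwise, where $\mu>0$. All other entries of $Z$ are zero. Let $\widehat Y$ maximize $\ip{Z,Y}$ subject to $Y\succeq0$ and $Y_{ii}=1$.

\begin{thm}[Error rate on any expander]\label{thm:censor}
We have $\E\|\widehat Y-Y^*\|_1/n^2\le C\exp(-c\mu^2\gamma^2d)$. This remains true if an adversary, after seeing $Z$, replaces any off-diagonal entries by the corresponding entries of $Y^*$.
\end{thm}

The proof is in Appendix~\ref{app:censor}. For two clusters, this extends Corollary~1 of \cite{FC} from Erd\H{o}s--R\'enyi observation graphs to all regular expanders. The exact recovery guarantees on fixed graphs in \cite{ABBS} concern $d\gtrsim\log n$.

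\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

By scaling, assume $\sigma=1$. We fix a small universal constant $c_0$, and then a universal constant $L_0$ that is large in terms of $c_0$. We need three statements. The first is the Grothendieck bound of \cite{GV}, proved in Appendix~\ref{app:tech} for completeness.

\begin{lem}\label{lem:groth}
If $W$ is symmetric, with zero diagonal and independent centered entries above it, then $\E\Delta_0(W)\le C\sqrt{n\,\E\|W\|_F^2}$.
\end{lem}

\begin{prop}\label{prop:expose}
Suppose that $\sigma=1$ and $\eps^{12}/R^2\ge L_0$. There is a procedure that reveals entries of $W$ one at a time and marks a set $F$ of rows, each decision depending only on the values seen so far, with the following properties.
\begin{enumerate}
\item[(i)] The matrix $\Wr$ of revealed entries satisfies $B+\Wr\preceq(\lambda_*+4\eps)I$.
\item[(ii)] In each row $i\notin F$, the unrevealed entries have total variance at most $\eps^2$.
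\item[(iii)] $\E|F|\le n\exp(-c\eps^{11}/R^2)$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:crude}
Under Model~\ref{mdl:gen}, with any value of $\sigma$, we have $\E\Delta_{25\sigma}(W)\le C\sigma n\exp(-c\sigma^2/R^2)$.
\end{prop}

The theorem follows quickly. If $\eps^{12}/R^2<L_0$, it is a consequence of Lemma~\ref{lem:groth}, because $B\preceq\lambda_*I$ by Lemma~\ref{lem:poly}(c) below. Otherwise run the procedure of Proposition~\ref{prop:expose} and write $W=\Wr+W'+W''$. Here $W''$ holds the unrevealed entries with an index in $F$, and $W'$ holds the other unrevealed entries. Given the history, the unrevealed entries are independent with their original laws. We apply \eqref{eq:subadd}, then Proposition~\ref{prop:crude} to $W'$ with $\eps$ in place of $\sigma$, and Lemma~\ref{lem:groth} to $W''$:
\[
\E\Delta_{\lambda_*+29\eps}(X)\le\E\Delta_{25\eps}(W')+\E\Delta_0(W'')\le Cne^{-c\eps^2/R^2}+C\sqrt{n\,\E|F|}.
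\]
Replacing $\eps$ by $\eps/29$ completes the proof. The rest of this section establishes the two propositions.

\subsection{Preliminaries and additional notation}

A \emph{state} is a pair $(M,v)$ of symmetric matrices, where $v$ is nonnegative with zero diagonal. Let $\Xi$ be symmetric with independent centered entries of variances $v_{ij}$, and set
\[
P(\lambda):=\E\det(\lambda I-M-\Xi),\qquad G(\lambda):=\frac{\E\adj(\lambda I-M-\Xi)}{P(\lambda)} .
\]
A superscript $(i)$ refers to the state with index $i$ deleted. Once a row $i$ is fixed, we write $a=M_{ii}$, $m=(M_{ij})_{j\ne i}$ and $v_j=v_{ij}$.

\begin{lem}\label{lem:poly}
The functions $P$ and $G$ depend only on $(M,v)$, and they have the following properties.
\begin{enumerate}
\item[(a)] All roots of $P$ are real, and $G(\lambda)=\sum_r\Pi_r/(\lambda-r)$, where $r$ runs over the distinct roots, $\Pi_r\succeq0$ and $\sum_r\Pi_r=I$.
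\item[(b)] The largest root of $P^{(i)}$ is at most that of $P$, and
\begin{equation}\label{eq:schur}
\frac{P}{P^{(i)}}=\frac1{G_{ii}}=\lambda-a-m^\top G^{(i)}m-\sum_jv_jG^{(i)}_{jj}.
\end{equation}
\item[(c)] The largest root of $P$ does not increase when a positive semidefinite matrix is subtracted from $M$. For every positive vector $z$, it lies between $\lambda_{\max}(M)$ and $\lambda_{\max}(M+\diag(z_i^{-1}+\sum_jv_{ij}z_j))$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:tech}.

\paragraph{The potential.} Call a state \emph{admissible} if all roots $r_1,\dots,r_n$ of $P$ are negative. Define
\[
\beta:=\frac{c_0\eps^{10}}{R^2},\qquad\tau:=c_0\eps^3,\qquad\omega(f):=e^{\eps\beta}f(\beta)+\int_\beta^\infty f(u)\,du .
\]
Note that $\eps\beta\ge c_0L_0/\eps$. Hence any fixed power of $\beta$, $1/\eps$ or $1/\tau$ is at most $e^{\eps\beta/8}$ when $L_0$ is large. The potential of an admissible state is
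\[
\Phi:=\omega\Big(u\mapsto\frac1u\sum_{k=1}^ne^{ur_k}\Big)\ge0 .
\]
Suppose that a change of state multiplies $P(\lambda)$ by $1-\int_0^\infty e^{-\lambda u}y(u)\,du$, where $y$ is continuous and $\|y\|_1<1$. This factor is positive for $\lambda\ge0$, so the new state is admissible. Now take logarithms and use $\log\frac{\lambda-r}{\lambda-r'}=\int_0^\infty e^{-\lambda u}\frac{e^{ur'}-e^{ur}}u\,du$. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:update}
\Phi_{\mathrm{new}}-\Phi=\sum_{k\ge1}\frac1k\,\omega(y^{*k}).
\end{equation}

\paragraph{Functions attached to a row.} Fix an admissible state and a row $i$. Let $g(u)$ and $H(u)$ be the inverse Laplace transforms of $G_{ii}$ and $G^{(i)}$, so that $H(u)=\sum_r\Pi^{(i)}_re^{ur}\succeq0$. Put
\[
f_j:=g*(Hm)_j,\qquad h_j:=g*H_{jj},\qquad\chi_j^2:=\int_0^{\beta/2}\frac{f_j(u)^2}{g(2u)}\,du .
\]

\begin{lem}\label{lem:row}
In an admissible state, the following hold for all $u>0$.
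\begin{enumerate}
\item[(a)] The functions $g(u)$ and $h_j(u)/u$ are positive and log-convex, $g$ is decreasing, and $g(0)=1$.
\item[(b)] If $a\ge-8$, then $\sum_jv_jh_j(u)\le8g(u)$ and $f_j(u)^2\le8g(u)h_j(u)$.
\item[(c)] $\sum_j\big(f_j(u)^2+v_jh_j(u)^2\big)\le g(2u)$.
\item[(d)] For every $\varphi\ge0$,
\[
\int_0^{\beta/2}|f_j(\beta-b)|\sqrt{g(2b)}\,\varphi(b)\,db\le\Big(\sqrt{g(\beta)h_j(\beta)}+2\chi_jg(\beta)\Big)\|\varphi\|_2 .
\]
\end{enumerate}
\end{lem}

This lemma is also proved in Appendix~\ref{app:tech}. Part (a) implies
\begin{equation}\label{eq:logconvex}
g(u)g(u')\le g(u+u'),\qquad\text{and}\qquad g(u)\le g(\beta)^{u/\beta}\quad\text{for }u\le\beta .
\end{equation}
Define the \emph{load} of the row as $\ell:=\omega(g)=e^{\eps\beta}g(\beta)+T$, where $T:=\int_\beta^\infty g$. The row is \emph{heavy} if $\ell\ge\tau$, and \emph{light} otherwise.

\begin{lem}\label{lem:heavy}
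If row $i$ is heavy, then lowering $M_{ii}$ by $1/\beta$ keeps the state admissible and decreases $\Phi$ by at least $\tau/(7\beta)$.
\end{lem}

\begin{proof}
Lowering $M_{ii}$ by $t$ multiplies $P$ by $1+tG_{ii}$ and replaces $G_{ii}$ by $G_{ii}/(1+tG_{ii})$. So the state stays admissible, $\partial_t\Phi=-\ell$, and $\partial_tg=-g*g$. By \eqref{eq:logconvex}, $(g*g)(u)\le ug(u)$. Separating the case in which one argument of the convolution exceeds $\beta$, we get $\int_\beta^\infty g*g\le2\beta T+2T(\beta+T)$. Thus $\partial_t\ell\ge-6\beta\ell$ whenever $\ell\le1$, which gives $\ell(t)\ge\tau e^{-6\beta t}$. Integrate over $t\in[0,1/\beta]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expose}}

The main step is the following lemma, proved in Section~\ref{sec:light}.

\begin{lem}\label{lem:light}
Consider a light row $i$ of an admissible state, with $a\ge-8$, $\max_jv_j\le R^2$ and $\sum_jv_j\ge\eps^2$. There is an index $j$ with $v_j>0$ that has the following property. Let $x$ be centered, with $|x|\le R$ and $\E x^2=v_j$. Add $x$ to $M_{ij}$ and $M_{ji}$, lower $M_{ii}$ by $\eps v_j$, and then set $v_{ij}$ and $v_{ji}$ to zero. The new state is always admissible, and
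\[
\E\Phi_{\mathrm{new}}\le\Phi+e^{-\eps\beta/2}\,\E x^2 .
\]
\end{lem}

Start from $M=B-(\lambda_*+2\eps)I$ and $v=s$. All roots are at most $-2\eps$, so $\Phi\le2ne^{-\eps\beta}$. Visit the rows in order. At row $i$, repeatedly apply the first of these rules whose condition holds.
\begin{enumerate}
\item If $\sum_jv_{ij}<\eps^2$, move to the next row.
\item If the row is heavy, lower $M_{ii}$ by $1/\beta$, add $i$ to $F$, and move to the next row.
\item Otherwise take $j$ from Lemma~\ref{lem:light}, reveal $x=W_{ij}$, and update the state as in that lemma.
\end{enumerate}
Each diagonal entry is lowered by at most $\eps+1/\beta\le2\eps$ in total. Since $\lambda_*\le3$ and $B_{ii}\ge-1$, the condition $M_{ii}\ge-8$ holds throughout.

The final state is admissible, so $M\prec0$ by Lemma~\ref{lem:poly}(c). This gives (i), and (ii) holds by construction. The revealed variances sum to at most $n$. Summing Lemmas~\ref{lem:heavy} and~\ref{lem:light} over all steps and using $\Phi\ge0$, we get
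\[
\frac\tau{7\beta}\,\E|F|\le2ne^{-\eps\beta}+ne^{-\eps\beta/2}.
\]
Hence $\E|F|\le ne^{-\eps\beta/4}$, which is (iii).\qed

\subsection{Proof of Lemma~\ref{lem:light}}\label{sec:light}

In this subsection the constants $C$ do not depend on $c_0$. Let $K=48/\eps^2$, and consider the five conditions
\begin{equation}\label{eq:good}
\begin{gathered}
h_j(\beta)\le Kg(\beta),\qquad h_j(\beta/2)\le Kg(\beta/2),\qquad\int_\beta^\infty h_j\le KT,\\
\chi_j^2\le KR^2\beta,\qquad\int_0^{\beta/2}\frac{h_j(u)^2}{g(2u)}\,du\le K\beta .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:row}(b),(c) and Markov's inequality, each one fails on a set of indices whose variances $v_j$ sum to at most $8/K=\eps^2/6$. So some $j$ with $v_j>0$ satisfies all five, and we fix it.

The update does not affect $P^{(i)}$ or $G^{(i)}$. By \eqref{eq:schur}, it corresponds to
\[
y=2xf_j+(x^2-v_j)h_j-\eps v_jg,\qquad\text{so that}\qquad\E\,\omega(y)=-\eps v_j\ell .
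\]
We show that this gain pays for the terms $k\ge2$ of \eqref{eq:update}. Put $\xi=|x|+\sqrt{v_j}$. Then $\xi\le2R$ and $\E\xi^2\le4v_j$, while $|x^2-v_j|$ and $\eps v_j$ are both at most $R\xi$.

Write $g(\beta)=e^{-\rho\beta}$. Lightness gives $\rho\ge\eps$. Let $\bar g(u)=\sqrt{g(2u)}$ on $[0,\beta/2]$ and $\bar g(u)=e^{-\rho u}$ on $(\beta/2,\beta]$. By \eqref{eq:logconvex}, $g\le\bar g\le e^{-\rho u}$ on $[0,\beta]$. The convex function $h_j(u)e^{\rho u}/u$ is at most $2K/\beta$ at both ends of $[\beta/2,\beta]$. Together with Lemma~\ref{lem:row}(b), this gives
\begin{equation}\label{eq:middle}
h_j(u)\le2Ke^{-\rho u},\qquad|f_j(u)|\le4\sqrt K\,e^{-\rho u}\qquad\text{for }u\in[\beta/2,\beta].
\end{equation}
Split $y=y_0+y_1+y_2$, where $y_1=2xf_j\mathbf 1_{(\beta/2,\beta]}$ and $y_2=y\mathbf 1_{(\beta,\infty)}$. Write $|y_0|=\psi\bar g$, with $\psi$ supported on $[0,\beta]$. By \eqref{eq:good} and \eqref{eq:middle},
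\begin{equation}\label{eq:psi}
\|\psi\|_2\le C\xi KR\sqrt\beta\le C\sqrt{c_0}\,\eps^3\xi,\qquad\|\psi\|_1\le\sqrt\beta\,\|\psi\|_2\le\tfrac12 .
\end{equation}

\subsubsection{Bounding the value at $\beta$}

At most one of several arguments that sum to $\beta$ can exceed $\beta/2$. So for $k\ge2$,
\[
y^{*k}(\beta)=y_0^{*k}(\beta)+k\,\big(y_1*y_0^{*(k-1)}\big)(\beta).
\]
Since $\bar g\le e^{-\rho u}$, Young's inequality gives $|y_0^{*k}(\beta)|\le g(\beta)\psi^{*k}(\beta)\le2^{2-k}g(\beta)\|\psi\|_2^2$. For $b\le\beta/2$, \eqref{eq:logconvex} gives $|y_0^{*(k-1)}(b)|\le\sqrt{g(2b)}\,\psi^{*(k-1)}(b)$. We apply Lemma~\ref{lem:row}(d) with $\varphi=\psi^{*(k-1)}$, noting that $\chi_j\le1$:
\[
\big|\big(y_1*y_0^{*(k-1)}\big)(\beta)\big|\le2\xi(\sqrt K+2)\,g(\beta)\,2^{2-k}\|\psi\|_2 .
\]
Summing over $k$ and using \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:atbeta}
\sum_{k\ge2}\frac{|y^{*k}(\beta)|}k\le C\sqrt{c_0}\,\eps^2\xi^2g(\beta)\le\frac{\eps\xi^2}4\,g(\beta).
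\end{equation}

\subsubsection{Bounding the integral beyond $\beta$}

By Cauchy--Schwarz, \eqref{eq:middle} and \eqref{eq:psi},
\[
w:=\int_0^\beta e^{\eps u/2}|y(u)|\,du\le\frac{\|\psi\|_2}{\sqrt\eps}+\frac{C\xi}{\eps^2}\,e^{-\eps\beta/4}\le C\sqrt{c_0}\,\eps^2\xi .
\]
Lemma~\ref{lem:row}(b) and \eqref{eq:good} give $\int_\beta^\infty|f_j|\le\sqrt{8K}\,T$. As $RK\le1$, it follows that $\|y_2\|_1\le C\xi T/\eps$. Since $T\le\tau$, we get $\|y\|_1\le C\sqrt{c_0}\,\eps^2\xi$. Both $w$ and $\|y\|_1$ are thus at most $1/2$, and in particular the new state is admissible.

In a $k$-fold convolution, either all arguments are at most $\beta$ or one of them exceeds $\beta$. Therefore $\int_\beta^\infty|y|^{*k}\le e^{-\eps\beta/2}w^k+k\|y_2\|_1\|y\|_1^{k-1}$, and
\begin{equation}\label{eq:beyond}
\sum_{k\ge2}\frac1k\int_\beta^\infty|y|^{*k}\le e^{-\eps\beta/2}w^2+2\|y_2\|_1\|y\|_1\le\frac{\xi^2}4\big(e^{-\eps\beta/2}+\eps T\big).
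\end{equation}
Substituting \eqref{eq:atbeta} and \eqref{eq:beyond} into \eqref{eq:update} yields
\[
\E\Phi_{\mathrm{new}}-\Phi\le-\eps v_j\ell+\frac{\E\xi^2}4\big(\eps\ell+e^{-\eps\beta/2}\big)\le v_je^{-\eps\beta/2},
\]
as claimed.\qed

\subsection{Proof of Proposition~\ref{prop:crude}}

Gaussian entries can be revealed simultaneously in continuous time, so that nothing is left over in a light row. We treat them first, and then pass to general entries at the cost of a constant factor.

\subsubsection{The Gaussian case}

Let $W$ have independent centered Gaussian entries, with variances $s_{ij}\le R^2$ and $\sum_js_{ij}\le1$. We claim that
\begin{equation}\label{eq:gauss}
\E\Delta_7(W)\le Cne^{-c/R^2}.
\end{equation}
By Lemma~\ref{lem:groth} we may assume $R^{-2}\ge L_0$. We use the potential with $\eps=1$, and start from $M=-5I$ and $v=2s$. By Lemma~\ref{lem:poly}(c), all roots are at most $-5+2\sqrt2<-2$, so $\Phi\le2ne^{-\beta}$.

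Write $W_{ij}=\sqrt{s_{ij}}\,b_{ij}(1)$ for independent standard Brownian motions $b_{ij}$, $i<j$. Visit the rows in order. At row $i$, write $s_j=s_{ij}$ and run, for all $j>i$ at once,
\[
dm_j=\sqrt{s_j}\,db_{ij}(t),\qquad dv_j=-s_j\,dt,\qquad da=-dt,\qquad0\le t\le1 .
\]
If the row is or becomes heavy, stop, lower $a$ by $1/\beta$, and add $i$ to $F$. Throughout, $a\ge-7$ and $v_j\ge s_j$. While the row is light, the right side of \eqref{eq:schur} at $\lambda=0$ equals $1/\|g\|_1\ge1/(\beta+\tau)$. That side is increasing in $\lambda\ge0$, and $P^{(i)}$ does not change. Hence the state stays admissible.

By \eqref{eq:schur} and \eqref{eq:update}, $\Phi$ is an analytic function of $(a,m,v_j)$. In It\^o's formula, the contributions $\sum_js_jh_j$ of the quadratic variation and of $dv_j$ cancel. The drift of $\Phi$ is therefore
\[
-\ell+2\sum_{j>i}s_j\,\omega(f_j*f_j).
\]
Lemma~\ref{lem:row}(d) gives $|(f_j*f_j)(\beta)|\le2\chi_j\big(\sqrt{g(\beta)h_j(\beta)}+2\chi_jg(\beta)\big)$. By parts (b) and (c), $\sum_js_jh_j(\beta)\le8g(\beta)$ and $\sum_js_j\chi_j^2\le R^2\beta=c_0$. So
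\[
\sum_js_j|(f_j*f_j)(\beta)|\le(2\sqrt{8c_0}+4c_0)\,g(\beta)\le\tfrac12g(\beta).
\]
The same two parts show that $(\sum_js_jf_j(u)^2)^{1/2}\le\min\{8g(u),R\sqrt{g(u)}\}$. In a light row, $g(u)\le e^{-u}$ on $[0,\beta]$. Minkowski's inequality then gives
\[
\sum_js_j\Big(\int_0^\beta e^{u/4}|f_j|\Big)^2\le(4R)^2,\qquad\sum_js_j\Big(\int_\beta^\infty|f_j|\Big)^2\le(8T)^2 .
\]
Splitting the convolution as for \eqref{eq:beyond}, we get
\[
\sum_js_j\int_\beta^\infty|f_j|*|f_j|\le16R^2e^{-\beta/4}+16T(4R+8T)\le\tfrac12\big(e^{-\beta/4}+T\big).
\]
The drift is thus at most $e^{-\beta/4}$. Since $\Phi\ge0$, optional stopping and Lemma~\ref{lem:heavy} give $\frac\tau{7\beta}\E|F|\le3ne^{-\beta/4}$, and so $\E|F|\le Cne^{-\beta/8}$.

The final state is admissible, so the revealed part of $W$ is at most $7I$. Given the history, the unrevealed part has independent centered entries of total variance at most $2|F|$. Lemma~\ref{lem:groth} and \eqref{eq:subadd} now prove \eqref{eq:gauss}.

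\subsubsection{The general case}

We may assume $\sigma=1$ and, by Lemma~\ref{lem:groth}, $R\le1$. Let $\Gamma$ be an independent symmetric matrix of standard Gaussians, and let $\circ$ denote the entrywise product. Since $\Delta_t$ is convex, symmetrization and Jensen's inequality give $\E\Delta_t(W)\le\E\Delta_t(\sqrt{2\pi}\,\Gamma\circ W)$.

Let $Q_i=\sum_jW_{ij}^2$. Condition on $W$, and separate the entries of $\Gamma\circ W$ that have an index $i$ with $Q_i>2$ from the others. The others are covered by \eqref{eq:gauss} after rescaling, because $7\sqrt2\cdot\sqrt{2\pi}<25$. By Lemma~\ref{lem:groth}, the separated entries contribute at most $C(n\sum_i\E[Q_i;\,Q_i>2])^{1/2}$. Bernstein's inequality gives $\PP(Q_i>t)\le e^{-(t-1)/(3R^2)}$ for $t\ge2$, so this contribution is at most $Cne^{-c/R^2}$.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:proofexact}

Corollary~\ref{cor:delete} confines the outliers to the neighborhood of an exponentially small set. Such a neighborhood is almost a forest, and its norm can be bounded directly.

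All events below have probability $1-o(1)$. The parameters $\eta$ (small) and $r$ (large) are chosen before $d$. We use the standard fact that, under Model~\ref{mdl:sbm}, the frequencies of rooted neighborhoods converge in probability to those of the Poisson$(d)$ Galton--Watson tree. The same holds for frequencies weighted by the degree of the root.

\subsection{Localization}

\begin{lem}\label{lem:local}
Fix $\alpha>1$ and $\eta>0$, and let $d$ be large. With probability $1-o(1)$, every set $V$ of nodes of degree at most $\alpha d$ and every positive vector $z$ satisfy
\[
\op{W_V}\le(1+\eta)\max\{2\sqrt d,\kappa\},\qquad\kappa:=\max_{i\in V}\Big(\frac{1+\eta}{z_i}+\sum_{j\in V}A_{ij}z_j\Big).
\]
\end{lem}

\begin{proof}
Corollary~\ref{cor:delete} provides a set $S$ with $\op{W_{S^c}}\le(2+\eta/2)\sqrt d$ and $|S|\le ne^{-2c'd}$, where $c'=c'(\eta)>0$. Let $\operatorname{dist}$ be the distance to $S\cap V$ in the subgraph induced by $V$, and let $U=\{i\in V:\operatorname{dist}(i)\le r\}$. Then $|U|\le(\alpha d)^{r+1}|S|\le ne^{-c'd}$.

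We first show that $\op{A_U}\le\kappa$. The expected number of sets of some size $k\le ne^{-c'd}$ that span at least $(1+\eta)k$ edges is at most
\[
\sum_{k\le ne^{-c'd}}\Big(\frac{en}k\Big)^k\Big(\frac{ekd^2}n\Big)^{(1+\eta)k}=o(1).
\]
So no subset of $U$ is this dense. By max-flow min-cut, the edges inside $U$ carry weights $o_{ij}\ge0$ with $o_{ij}+o_{ji}=1$ and $\sum_jo_{ij}\le1+\eta$. The claim follows by summing, over these edges, the inequality
\[
2|x_ix_j|\le o_{ij}\big(x_i^2/z_i+z_ix_j^2\big)+o_{ji}\big(x_j^2/z_j+z_jx_i^2\big).
\]

We combine the two norm bounds as in the IMS localization formula for Schr\"odinger operators. Let $\phi_i=\frac\pi2\min\{\operatorname{dist}(i)/r,1\}$. For a unit vector $x$ supported on $V$, put $x'_i=x_i\sin\phi_i$ and $x''_i=x_i\cos\phi_i$. Then $x'$ vanishes on $S$, $x''$ is supported on $U$, and $\|x'\|^2+\|x''\|^2=1$. Moreover,
\begin{align*}
x^\top Wx={}&x'^\top Wx'+x''^\top Ax''+\sum_{i,j}A_{ij}x_ix_j\big(1-\cos(\phi_i-\phi_j)\big)\\
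&-\sum_{i,j}(\E A_{ij})x_ix_j\big(1-\sin\phi_i\sin\phi_j\big).
\end{align*}
In absolute value, the first two terms together are at most $\max\{(2+\eta/2)\sqrt d,\kappa\}$. The third involves only edges inside $U$, and is at most $2\kappa/r^2$. The fourth involves only pairs that meet $U$, and is at most $2d^2\sqrt{|U|/n}\le1$. Taking $r$ large finishes the proof.
\end{proof}

\subsection{Upper bounds}

For part (b), apply Lemma~\ref{lem:local} with $z_i=(\alpha d)^{-1/2}$, which gives $\kappa\le(2+\eta)\sqrt{\alpha d}$.

For part (a), choose $\alpha'\in(2,\alpha)$ with $I(\alpha')>I(\alpha)-\delta/2$, and let $\theta'=\alpha'/\sqrt{\alpha'-1}\in(2,\theta)$. Call a node \emph{high} if its degree exceeds $(1+\eta)d$. Obtain $V$ by removing the nodes of degree above $\alpha'd$ and the nodes with more than $\eta d$ high neighbors. Set $z_i=(\eta d)^{-1/2}$ on high nodes and $z_i=\zeta/\sqrt d$ on the others, where $\zeta=(\alpha'-1)^{-1/2}$. Since $\zeta^{-1}+\zeta=\alpha'\zeta=\theta'$, the two types of nodes give
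\[
\frac\kappa{\sqrt d}\le\max\big\{(1+\eta)(\zeta^{-1}+\zeta)+\sqrt\eta,\ (1+\eta)\sqrt\eta+\alpha'\zeta+\sqrt\eta\big\}\le(1+\eta)\theta'+3\sqrt\eta .
\]
For small $\eta$, Lemma~\ref{lem:local} yields $\op{W_V}\le\theta\sqrt d$.

It remains to count what was removed. In the Galton--Watson tree, the root has degree above $\alpha'd$ with probability at most $e^{-I(\alpha')d}$. Its number of high neighbors is Poisson with mean at most $e^{-c\eta^2d}$, so it exceeds $\eta d$ with probability at most $e^{-c\eta^3d^2}$. Weighting by the degree costs a factor $O_\alpha(d)$. Hence
\[
\sum_{i\notin V}(\deg i+\E\deg i)\le\tfrac12ne^{-(I(\alpha)-\delta)d}.
\]
This bounds $\mathcal N_\theta$. It also bounds $\mathcal E_\theta$, by letting $E$ consist of the entries of $W$ outside $V\times V$.

\subsection{Lower bounds}

For part (b), every fixed finite tree occurs as a component of the graph, and $\E A$ has norm $o(1)$ on it. A large ball of the $\lfloor\alpha d\rfloor$-regular tree has norm close to $2\sqrt{\lfloor\alpha d\rfloor-1}$, which gives the claim.

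For part (a), choose $\alpha'>\alpha$ with $I(\alpha')<I(\alpha)+\delta/2$. Call a node a \emph{hub} if it has degree $\lceil\alpha'd\rceil$, its ball of radius $r$ is a tree, and every other node $j$ of that ball has $|\deg j-1-d|\le\eta d$. In the Galton--Watson tree, given the degree of the root, the last condition fails with probability at most $(2\alpha'd)^{r+1}e^{-c\eta^2d}\le1/2$. By Stirling's formula, there are at least $ne^{-(I(\alpha)+\delta/2)d}$ hubs.

Compress $A$ to the normalized indicators of the spheres of radii $0,\dots,r$ around a hub. The result is tridiagonal. Its first off-diagonal entry is at least $\sqrt{\alpha'd}$, and the others are at least $\sqrt{(1-\eta)d}$. The half-line with weights $\sqrt{\alpha'},1,1,\dots$ has the eigenvalue $\alpha'/\sqrt{\alpha'-1}>\theta$, as in \cite{ADK,TY}. So for small $\eta$ and large $r$ and $d$, the restriction of $W$ to the ball of any hub has norm at least $\theta\sqrt d+1$.

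Every such ball must therefore meet the set $S$ in the definition of $\mathcal N_\theta$. It must also carry $\ell_1$ mass at least $1$ of the matrix $E$ in the definition of $\mathcal E_\theta$. All degrees in these balls are at most $2\alpha'd$, so a node lies in at most $(2\alpha'd)^{r+1}\le e^{\delta d/2}$ of them. Both lower bounds follow.\qed

\appendix

\section{Technical lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:groth}}

Let $U$ be the upper triangular part of $W$. Grothendieck's inequality gives $\Delta_0(W)\le4\max x^\top Uy$, where the maximum is over $x,y\in\{\pm1\}^n$. By symmetrization, we may multiply the entries of $U$ by independent random signs at the cost of a factor $2$. Given $U$, we then have a maximum of $4^n$ sub-Gaussian variables with variance proxy $\|U\|_F^2$, whose mean is at most $C\sqrt n\,\|U\|_F$. Jensen's inequality completes the proof.

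\subsection{Proof of Lemma~\ref{lem:poly}}

Fix $x\in\R^n$ and a complex number $t$ with $\operatorname{Im}t\ge0$. The determinant is quadratic in each symmetric pair of off-diagonal entries, and the leading coefficient is minus the complementary principal minor. Hence
\[
\E\det\big(\diag(z)-M+txx^\top-\Xi\big)=\prod_{i<j}(1-v_{ij}\partial_{z_i}\partial_{z_j})\det\big(\diag(z)-M+txx^\top\big).
\]
At $z=\lambda\mathbf 1$, the left side equals $P(\lambda)(1+t\,x^\top G(\lambda)x)$. So $P$ and $G$ depend only on $(M,v)$.

(a) Call a polynomial \emph{stable} if it has no zero with all $\operatorname{Im}z_k>0$. The determinant on the right is stable and multi-affine, and its coefficient of $z_1\cdots z_n$ is $1$. If $Q$ has these three properties, then $\partial_iQ$ is stable by Hurwitz's theorem. When all $\operatorname{Im}z_k>0$, both $\partial_iQ/Q$ and $\partial_j\partial_iQ/\partial_iQ$ therefore lie in the open lower half-plane. Their product is not a positive real number, so $Q-v_{ij}\partial_i\partial_jQ$ has the same three properties.

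It follows that $P(\lambda)(1+t\,x^\top G(\lambda)x)\ne0$ whenever $\operatorname{Im}\lambda>0$ and $\operatorname{Im}t\ge0$. Thus $P$ is real-rooted, and $\operatorname{Im}x^\top G(\lambda)x\le0$ in the upper half-plane. A real rational function with this property has only simple real poles, with nonnegative residues. Since $x$ is arbitrary and $\lambda G(\lambda)\to I$ as $\lambda\to\infty$, part (a) follows.

(b) Expand the determinant along row and column $i$, which are independent of the complementary submatrix. This gives \eqref{eq:schur}. To the right of the roots of $P$, we have $P^{(i)}=PG_{ii}>0$.

(c) Subtracting $xx^\top$ from $M$ multiplies $P$ by $1+x^\top Gx$, which is positive to the right of the roots. This gives the first claim. By \eqref{eq:schur}, lowering any $v_{ij}$ increases $P$ to the right of its roots. Lowering all of them to zero shows that the largest root is at least $\lambda_{\max}(M)$.

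For the upper bound, let $\lambda_0$ be the claimed value. By the first claim, we may replace $M$ by the larger matrix $\diag(\lambda_0-z_i^{-1}-\sum_jv_{ij}z_j)$. Now use \eqref{eq:schur} and induction on the size of the index set. For $\lambda\ge\lambda_0$, every principal substate has $P(\lambda)>0$ and $G_{ii}(\lambda)\le z_i$.

\subsection{Proof of Lemma~\ref{lem:row}}

(a) By Lemma~\ref{lem:poly}, $g$ and $H_{jj}$ are convex combinations of functions $e^{ur}$ with $r<0$. The function $h_j(u)/u=\int_0^1g((1-t)u)H_{jj}(tu)\,dt$ is a mixture of such functions as well.

(b) Multiplying \eqref{eq:schur} by $G_{ii}$ and inverting the Laplace transform gives
\[
g*(m^\top Hm)+\sum_jv_jh_j=g'-ag\le8g .
\]
Both terms on the left are nonnegative. Since $H\succeq0$, we have $(Hm)_j^2\le H_{jj}\,m^\top Hm$. Cauchy--Schwarz then gives $f_j^2\le h_j\cdot\big(g*(m^\top Hm)\big)\le8gh_j$.

(c) We realize these functions as entries of a single matrix exponential. On $\mathcal K=\bigoplus_r\R^{n-1}$, let $\Lambda=\bigoplus_rrI$ and $\hat e_j=((\Pi_r^{(i)})^{1/2}e_j)_r$. The vectors $\hat e_j$ are orthonormal, and $\ip{\hat e_j,e^{u\Lambda}\hat e_k}=H_{jk}(u)$. Consider the space $\R e_0\oplus\mathcal K\oplus\bigoplus_j\mathcal K_j$, where each $\mathcal K_j$ is a copy of $\mathcal K$, and let $\tilde e_j$ be the copy of $\hat e_j$ in $\mathcal K_j$. Define
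\[
J=\Big(a\oplus\Lambda\oplus\bigoplus_j\Lambda\Big)+e_0q^\top+qe_0^\top,\qquad q=\sum_j\big(m_j\hat e_j+\sqrt{v_j}\,\tilde e_j\big).
\]
Block inversion of $\lambda-J$, together with \eqref{eq:schur}, shows that
\[
\ip{e_0,e^{uJ}e_0}=g(u),\qquad\ip{\hat e_j,e^{uJ}e_0}=f_j(u),\qquad\ip{\tilde e_j,e^{uJ}e_0}=\sqrt{v_j}\,h_j(u).
\]
Part (c) is Bessel's inequality for $e^{uJ}e_0$, whose squared norm is $g(2u)$.

(d) Let $k_j(u)=\ip{\hat e_j,e^{uJ}\hat e_j}$. Since $e^{uJ}\succeq0$, we have $f_j^2\le gk_j$. By block inversion, the Laplace transform of $k_j$ is $G^{(i)}_{jj}+G_{ii}\,(G^{(i)}m)_j^2$. Therefore
\[
\Theta:=(g*k_j)(\beta)=h_j(\beta)+(f_j*f_j)(\beta).
\]
For $b\le\beta/2$, log-convexity gives $g(\beta-b)g(2b)\le g(\beta)g(b)$. Hence $f_j(\beta-b)^2g(2b)\le g(\beta)g(b)k_j(\beta-b)$. By Cauchy--Schwarz, the integral in (d) is at most $\sqrt{g(\beta)\Theta}\,\|\varphi\|_2$.

Taking $\varphi(b)=|f_j(b)|/\sqrt{g(2b)}$ on $[0,\beta/2]$ shows that $\Theta\le h_j(\beta)+2\chi_j\sqrt{g(\beta)\Theta}$. So $\sqrt\Theta\le\sqrt{h_j(\beta)}+2\chi_j\sqrt{g(\beta)}$, and (d) follows.

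\section{Proof of Theorem~\ref{thm:censor}}\label{app:censor}

After conjugating by $\diag(x^*)$, we may assume $x^*=\mathbf 1$. Optimality gives $\ip{Z,Y^*-\widehat Y}\le0$. This holds for the original $Z$ even in the presence of the adversary, who can only increase entries of $Z$, because $Y^*-\widehat Y$ is entrywise nonnegative.

Let $W=Z-\E Z$, let $L$ be the Laplacian of $\mathcal H$, and let $Y^\perp$ be the compression of $\widehat Y$ to $\mathbf 1^\perp$. Then $Y^\perp\in4\mathcal Y$ and $\Tr Y^\perp=\|\widehat Y-Y^*\|_1/n$. The matrix $\diag(Z\mathbf 1)-Z$ annihilates $\mathbf 1$, so
\[
0\ge\ip{\diag(Z\mathbf 1)-Z,\widehat Y}=\ip{\mu L+\diag(W\mathbf 1)-W,Y^\perp}.
\]
With $t=\mu\gamma d/3$, we have $\ip{\mu L,Y^\perp}\ge3t\Tr Y^\perp$. It follows that
\[
t\Tr Y^\perp\le4\Delta_t(W)+4\sum_i\big(-(W\mathbf 1)_i-t\big)_+ .
\]
If $t<3\sqrt d$, the theorem is trivial. Otherwise Theorem~\ref{thm:main}, with $\sigma=t/3$, $R=2$ and $\eps=1$, gives $\E\Delta_t(W)\le Ctne^{-ct^2}$. By Hoeffding's inequality, each term of the sum has mean at most $te^{-t^2/(2d)}$. Dividing by $tn$ completes the proof.

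\end{document}
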